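\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\RegThr}{RegThr}
\DeclareMathOperator{\IdThr}{IdThr}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bfd}{\mathbf{d}}

\title{Powers of transversal forms and nearly linear activation degree thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $r$-th powers of $k$ pairwise non-proportional polynomials are linearly independent once $r$ exceeds roughly $k^2$. This classical bound underlies the theory of polynomial neural networks of high activation degree, and its order is optimal in one variable. We show that it can be lowered substantially in higher dimension. If $k$ forms of equal degree define hypersurfaces that are smooth and pairwise transversal outside codimension $n+1$, then the threshold is $O(k^{1+1/n})$, uniformly in the degree. When $n/\log k\to\infty$ it is $(1+o(1))k$, and the constant is optimal. For forms of bounded degree, the exponent $1+1/n$ holds with arbitrary singularities and tangencies, provided any $n+1$ of the forms are a regular sequence.

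We apply the first result to networks of width $w$ and any depth whose neurons are pairwise transversal. When $n/\log w\to\infty$, the activation degree above which every such network without inactive neurons has a Jacobian of full rank is $(2+o(1))w$. For networks with injective weight matrices, the threshold for identifiability is $(1+o(1))w$.
\end{abstract}

\section*{Introduction}

A hidden layer of a polynomial neural network raises $k$ polynomials to the $r$-th power and passes on linear combinations of the results. Whether the layer loses degrees of freedom, and whether it can be recovered from the output, depends on the relations among these powers. Kileel, Trager, and Bruna \cite{KTB} conjectured that there are no linear relations once $r$ exceeds a bound independent of the degree of the polynomials. This independence is essential, since the degree of a neuron is exponential in its depth. Finkel, Rodriguez, Wu, and Yahl \cite{FRWY} proved the conjecture with a bound quadratic in $k$, following Newman and Slater \cite{NS}, and introduced the activation degree threshold of an architecture. They asked for better bounds and suggested hypotheses on common zeros as a way to find them.

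For \emph{general} weights, a linear bound is now known. Usevich, Borsoi, D\'erand, and Clausel \cite{UBDC} proved that $r\ge 2w-1$ gives the expected dimension when the hidden widths lie between $2$ and $w$; see also Massarenti and Mella \cite{MM}. These theorems do not say whether a \emph{given} deep network is well behaved, and weights of interest, such as low-rank or tied weights, are far from general. Kohn, Marchetti, Shabir, Shahverdi, and Wang \cite{KMSSW} treat all networks of depth $L$ without inactive or redundant neurons. They observe that the argument of \cite{FRWY} gives identifiability at quadratic degree, and they prove that the Jacobian has full rank for $r>9(w(w-1))^{L-1}$.

The quadratic bound has a long history. Green \cite{Green} proved that a dependence among the $r$-th powers of $k$ pairwise non-proportional polynomials forces
\begin{equation}\label{eq:green}
r\le k(k-2),
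\end{equation}
and an example of Molluzzo reaches $\lfloor (k-1)^2/4\rfloor$; see \cite{Reznick} for both statements. Wronskians and $abc$ theorems \cite{deBondt} are also the source of the more recent bounds in \cite{Craciun,ST}, which are at least quadratic.

We show that a geometric condition on \emph{pairs} of polynomials lowers the exponent from $2$ to $1+1/n$, where $n$ measures the codimension in which the condition holds. No assumption is made on three or more polynomials at a time. For example, all of them may lie in one pencil. To our knowledge, this is the first subquadratic bound under such a pairwise condition that is uniform in the degree.

The proof uses the shifted partial derivatives of Kayal \cite{Kayal}, together with a reduction step reminiscent of Griffiths' reduction of pole order \cite{Griffiths}. The new observation is that a single relation among the powers forces the spaces of shifted derivatives to stop growing at order about $k$. By order $r$ these spaces contain all forms of the relevant degree, so a dimension count bounds $r$.

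Section~\ref{s:notation} gives the definitions, the main results, and examples showing sharpness. Section~\ref{s:main} proves the results on transversal forms and deep networks. Section~\ref{s:general} treats forms with arbitrary singularities and few common zeros. Section~\ref{s:outlook} lists what remains open.

\section{Polynomial neural networks and transversality}\label{s:notation}

\subsection{Background}

We work over $\CC$; the conclusions for real weights follow. Fix an architecture $\bfd=(d_0,\dots,d_L)$ with $d_1,\dots,d_{L-1}\ge2$ and an activation degree $r$. For weights $\bw=(W_1,\dots,W_L)$ with $W_\ell\in\CC^{d_\ell\times d_{\ell-1}}$, set
\[
Q_1=W_1x,\qquad Q_{\ell+1}=W_{\ell+1}\,(Q_{\ell,1}^r,\dots,Q_{\ell,d_\ell}^r)^T .
\]
For $\ell<L$, the entries $Q_{\ell,i}$ of $Q_\ell$ are the \emph{neurons} of layer $\ell$. They are forms of degree $r^{\ell-1}$ in $d_0$ variables. The \emph{width} is $\max\{d_1,\dots,d_{L-1}\}$, and the \emph{parameter map} is $\Psi_{\bfd,r}:\bw\mapsto Q_L$.

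By multi-homogeneity \cite{KTB}, the output is unchanged by
\begin{equation}\label{eq:symmetry}
W_\ell\leftarrow P_\ell\Lambda_\ell W_\ell\Lambda_{\ell-1}^{-r}P_{\ell-1}^T,
\end{equation}
where the $P_\ell$ are permutation matrices, the $\Lambda_\ell$ are invertible diagonal matrices, and both are the identity for $\ell=0,L$. We call $\bw$ \emph{identifiable} if its fiber under $\Psi_{\bfd,r}$ is its orbit under \eqref{eq:symmetry}. We call $\bw$ \emph{regular} if the Jacobian of $\Psi_{\bfd,r}$ at $\bw$ has the largest rank these symmetries allow, namely
\[
\sum_{\ell=1}^{L}d_\ell d_{\ell-1}-\sum_{\ell=1}^{L-1}d_\ell .
\]

Write $V(\cdot)$ for a zero set in projective space, and $\nabla p\wedge\nabla p'$ for the list of $2\times2$ minors of the Jacobian matrix of $p,p'$. The empty set has infinite codimension.

\begin{definition}[Transversality]
Let $2\le n<d_0$. Two forms $p,p'$ of the same positive degree in $d_0$ variables are \emph{$n$-transversal} if
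\[
V(p,\nabla p\wedge\nabla p')\quad\text{and}\quad V(p',\nabla p\wedge\nabla p')
\]
have codimension greater than $n$ in $\PP^{d_0-1}$. A network is \emph{$n$-transversal} if any two neurons in the same layer are $n$-transversal.
\end{definition}

If $p(x)=0$ and $\nabla p'(x)$ is a multiple of $\nabla p(x)$, then $p'(x)=0$ by Euler's identity. So the two sets above consist of the singular points of the two hypersurfaces and the points at which they are tangent. Two linear forms are $n$-transversal exactly when they are non-proportional.

\subsection{Main results and examples}

\begin{problem}
How large must the activation degree be for \emph{every} $n$-transversal network of width at most $w$ to be regular, or identifiable?
\end{problem}

\begin{definition}
The threshold $\RegThr_n(w)$ is the least $\tilde r$ with the following property. For all $r>\tilde r$, every $n$-transversal network of activation degree $r$, width at most $w$, and any depth is regular, provided $W_2,\dots,W_L$ have no zero column.

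The threshold $\IdThr_n(w)$ is defined in the same way, with ``identifiable'' in place of ``regular'' and with $W_2,\dots,W_L$ required to be injective.
\end{definition}

Throughout, $C$ is a sufficiently large absolute constant and
\[
\varepsilon(k,n):=10\,(k^{1/n}-1)+Ck^{-1/6}.
\]
Thus $k\,\varepsilon(k,n)$ is increasing in $k$ and is $O(k^{1+1/n})$. Moreover, $\varepsilon(k,n)$ is bounded for $n\ge\log k$, and it tends to zero when $k\to\infty$ and $n/\log k\to\infty$.

\begin{theorem}\label{thm:powers}
Let $k,n\ge2$ and $\alpha\in\{0,1\}$. Let $p_1,\dots,p_k$ be pairwise $n$-transversal forms of degree $D$. Let $p_0$ be any non-zero form of degree $D$ that is proportional to none of them. If
\begin{equation}\label{eq:relation}
h_0p_0^r+h_1p_1^r+\dots+h_kp_k^r=0
\end{equation}
for forms $h_0,\dots,h_k$ of degree $\alpha D$, not all zero, then
\[
r\le\big(1+\alpha+\varepsilon(k,n)\big)\,k .
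\]
In particular, for $r>(1+\varepsilon(k,n))k$, the powers $p_1^r,\dots,p_k^r$ are linearly independent, and their scalar multiples are the only $r$-th powers in their span.
\end{theorem}

Proposition~\ref{prop:explicit} gives a version with no unspecified constant. For networks we obtain the following.

\begin{theorem}\label{thm:networks}
For all $w,n\ge2$,
\begin{align*}
2w-2&\le\RegThr_n(w)\le\big(2+\varepsilon(w,n)\big)\,w,\\
w-1&\le\IdThr_n(w)\le\big(1+\varepsilon(w,n)\big)\,w .
\end{align*}
\end{theorem}

Our third theorem drops smoothness and transversality, at the price of a factor $D$.

\begin{theorem}\label{thm:general}
Let $1\le n<d_0$ and $m\ge n$. Let $p_1,\dots,p_k$ be non-zero, pairwise non-proportional forms of degree $D\ge1$ in $d_0$ variables. Suppose the common zeros of any $m+1$ of them have codimension greater than $n$. If $p_1^r,\dots,p_k^r$ are linearly dependent, then
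\[
r\le 4(n+1)\,m(m+1)\,D\,k^{1+1/n}.
\]
\end{theorem}

One may take $m=n$ if any $n+1$ of the forms are a regular sequence. For $n=\lceil\log_2k\rceil$ the bound is then $O(Dk\log^3k)$.

\begin{example}[A hypothesis is needed]
Molluzzo's identity, in the form
\[
\sum_{\zeta^q=1}(x^q+\zeta y^q)^{q^2}=q\sum_{i=0}^q\binom{q^2}{iq}\,(x^{q-i}y^i)^{q^2},
\]
is a dependence among $k=2q+1$ pairwise non-proportional forms with $r=q^2$. It remains valid in any number of variables. So a large input dimension alone does not lower the quadratic bound.
\end{example}

\begin{example}[Quadratic forms]
The zero set of $\nabla p\wedge\nabla p'$ is the union of the singular loci of the members of the pencil spanned by $p$ and $p'$. Hence two quadratic forms are $n$-transversal if all their nontrivial linear combinations have rank at least $n+2$. By Theorem~\ref{thm:powers}, if $k$ quadratic forms satisfy this rank condition pairwise with $n\ge\log k$, then their $r$-th powers are independent for all $r$ above a constant multiple of $k$.
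\end{example}

\begin{example}[Low-rank networks]\label{ex:low-rank}
Let each $W_\ell$ with $\ell<L$ be general among matrices of a prescribed rank. Suppose this rank is at least $n+1$ for $\ell\le L-2$ and at least $2$ for $\ell=L-1$. Then the network is $n$-transversal, however large the widths are.

Indeed, suppose the inputs to layer $\ell$ have a common zero set $B$ of codimension greater than $n$. This holds for $\ell=1$. Any two rows of $W_\ell$ are general, so by Bertini's theorem the two neurons are smooth and transversal outside $B$. If $\ell\le L-2$, then any $n+1$ rows are general. The common zeros of the neurons therefore have codimension greater than $n$, and the induction continues.
\end{example}

\begin{example}[Sharpness]\label{ex:sharp}
In Example~\ref{ex:low-rank}, take $d_{L-1}=w$ and $W_{L-1}$ of rank two. The neurons of the last hidden layer are pairwise non-proportional members $a_iF+b_iG$ of a pencil. Their $r$-th powers lie in the $(r+1)$-dimensional space of binary forms of degree $r$ in $F$ and $G$.

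First let $W_L=(1,\dots,1)$ and $r\le 2w-2$. The $2w$ parameters $a_i,b_i$ map to a space of smaller dimension. So the Jacobian has a non-zero kernel vector that changes only $W_{L-1}$. No infinitesimal rescaling does this, and the network is not regular.

Next let $W_L$ be the identity matrix and $r\le w-1$. The powers of any $w$ pairwise non-proportional members of the pencil span the same space. So the network is not identifiable.

Taking $L=2$ proves the lower bounds in Theorem~\ref{thm:networks}. If $w>n$, such examples of width $w$ exist at every depth $L\ge2$.
\end{example}

\section{Independence for nearly linear activation degree}\label{s:main}

Let $S=\CC[x_0,\dots,x_n]$, let $S_t$ be its part of degree $t$, and put $s(t)=\dim S_t$. Thus $s(t)=\prod_{i=1}^n(t+i)/i$ for $t\ge0$, and $s(t)=0$ for $t<0$. For $0\le u\le v$, comparing the factors gives
\begin{equation}\label{eq:ratio}
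\Big(\frac{v+n}{u+n}\Big)^n\le\frac{s(v)}{s(u)}\le\Big(\frac{v+1}{u+1}\Big)^n .
\end{equation}
We will compare two estimates for the dimension of a space of the form $\sum_ih_ip_i^{r-j}S_t$. The lower bound, in Section~\ref{ss:wronskian}, uses only a few of the summands. The upper bound, in Section~\ref{ss:transversal}, uses the relation \eqref{eq:relation}.

\subsection{A Wronskian estimate on a line}\label{ss:wronskian}

We begin with the classical Wronskian argument, as in \cite{NS}, allowing polynomial coefficients.

\begin{lemma}\label{lem:wronskian}
Let $\phi_i$ be at most $q+1$ non-zero, pairwise coprime binary forms of degree $D$. If $\sum_ia_i\phi_i^u=0$ for binary forms $a_i$ of degree $c$, not all zero, then
\[
uD\le qc+q^2D .
\]
\end{lemma}

\begin{proof}
We may assume $u\ge q$. Among the non-zero terms $a_i\phi_i^u$, choose a minimal linearly dependent set. It has $\mu+1$ elements with $1\le\mu\le q$. Rescale them so that their sum is zero, and dehomogenize in coordinates in which every $\phi_i$ keeps degree $D$.

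The Wronskians of any $\mu$ of these terms agree up to sign, and they are non-zero by minimality. This polynomial has degree at most $\mu(uD+c)$. It is divisible by $\phi_i^{u-\mu+1}$ for each of the $\mu+1$ indices. Hence $(\mu+1)(u-\mu+1)D\le\mu(uD+c)$, that is, $uD\le\mu c+(\mu^2-1)D$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $F_0,\dots,F_q\in S$ be forms of equal degree. Suppose their restrictions $\bar F_i$ to some line are non-zero and admit no nontrivial relation $\sum_ia_i\bar F_i=0$ with forms $a_i$ of degree less than $a$. Then for all $t\ge0$,
\[
\dim\sum_{i=0}^qF_iS_t\ \ge\ s(t)+q\big(s(t)-s(t-a)\big).
\]
\end{lemma}

\begin{proof}
Take the line to be $x_2=\dots=x_n=0$, and put $\bar S=\CC[x_0,x_1]$. By Hilbert's syzygy theorem, the relations among the $\bar F_i$ form a graded free $\bar S$-module of rank $q$. Its generators have degree at least $a$. Therefore
\begin{equation}\label{eq:line}
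\dim\sum_i\bar F_i\bar S_v\ge(q+1)(v+1)-q\max\{v-a+1,0\}.
\end{equation}
For $0\le v\le t$, lift a basis of this space to $\sum_iF_i\bar S_v$, and multiply the lifts by each monomial of degree $t-v$ in $x_2,\dots,x_n$. All these products together are linearly independent, as one sees from the terms of lowest degree in $x_2,\dots,x_n$ in a relation. Summing \eqref{eq:line} over the monomials gives $(q+1)s(t)-q\,s(t-a)$.
\end{proof}

\subsection{Powers of transversal forms}\label{ss:transversal}

We first reduce Theorem~\ref{thm:powers} to $n+1$ variables. A general $\PP^n\subseteq\PP^{d_0-1}$ misses the sets $V(p_i,\nabla p_i\wedge\nabla p_{i'})$ for distinct $i,i'\ge1$. By Bertini's theorem it meets the smooth parts of $V(p_i)$ and $V(p_i,p_{i'})$ transversally. So the restrictions of $p_1,\dots,p_k$ remain pairwise $n$-transversal. The non-zero forms in \eqref{eq:relation} stay non-zero, and $p_0$ stays non-proportional to the others.

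We may thus assume that all forms lie in $S$ and that
\begin{equation}\label{eq:empty}
V(p_i,\nabla p_i\wedge\nabla p_{i'})=\emptyset\qquad(i,i'\ge1,\ i\ne i').
\end{equation}
Then $p_1,\dots,p_k$ are smooth, hence irreducible because $n\ge2$. It follows that $p_0,\dots,p_k$ are pairwise coprime.

We use Macaulay's theorem: if $n+1$ forms in $S$ of positive degrees $c_0,\dots,c_n$ have no common zero, then their ideal contains $S_v$ for all $v>\sum_i(c_i-1)$. Set
\[
E=(k+2n)D,\qquad t_j=E+jD .
\]
The next lemma constructs symbols of differential operators that single out one of the forms. What matters is that $E$ is linear in $k$ and does not depend on the order $j$.

\begin{lemma}\label{lem:symbol}
Let $j\ge k$, $1\le i\le k$, and $f\in S_{t_j}$. There is a polynomial $\sigma(x,\xi)$, homogeneous of degree $E+j$ in $x$ and of degree $j$ in $\xi=(\xi_0,\dots,\xi_n)$, such that
\[
\sigma(x,\nabla p_i)\equiv f\pmod{p_i},\qquad
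\sigma(x,\nabla p_{i'})=0\quad(1\le i'\le k,\ i'\ne i).
\]
\end{lemma}

\begin{proof}
Put $R=S/(p_i)$. Suppose $M\subseteq S_c$ is a space of forms with no common zero on $V(p_i)$, where $c\le2D$. We claim that
\begin{equation}\label{eq:multiply}
M\cdot R_v=R_{v+c}\qquad\text{for all }v\ge2nD .
\end{equation}
This is clear if $c=0$. Otherwise $p_i$ and $n$ general elements of $M$ have no common zero. Since $v+c>(D-1)+n(c-1)$, Macaulay's theorem gives the claim.

Let $v=E+j-(k-1)(D-1)$, so that $v\ge2nD$. Consider all products
\[
g(x)\,\xi^\beta\prod_{\substack{1\le i'\le k\\ i'\ne i}}\tau_{i'}(x,\xi),
\]
where $g\in S_v$, $|\beta|=j-k+1$, and $\tau_{i'}$ is any of the minors $\xi_a\partial_bp_{i'}-\xi_b\partial_ap_{i'}$. They have the required degrees, and they vanish at $\xi=\nabla p_{i'}$ for $i'\ne i$.

At $\xi=\nabla p_i$, their classes in $R$ span
\[
R_v\cdot M_i^{\,j-k+1}\cdot\prod_{i'\ne i}M_{i'} .
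\]
Here $M_i\subseteq S_{D-1}$ is spanned by the partial derivatives of $p_i$, and $M_{i'}\subseteq S_{2D-2}$ is spanned by $\nabla p_i\wedge\nabla p_{i'}$. By \eqref{eq:empty}, none of these spaces has a common zero on $V(p_i)$. Applying \eqref{eq:multiply} to one factor at a time shows that the product is the whole part of $R$ of degree $E+j+j(D-1)=t_j$.
\end{proof}

\begin{proposition}\label{prop:upper}
Suppose \eqref{eq:relation} holds with $h_0,\dots,h_k\in S_b$. Then for $k\le j\le r$,
\[
\dim\sum_{i=0}^kh_ip_i^{r-j}S_{t_j}\ \le\ s(t_j)+k\,s(t_k)+(k+1)\big(s(t_j+b)-s(t_j)\big).
\]
\end{proposition}

\begin{proof}
Let $I$ be the set of $i\ge1$ with $h_i\ne0$. For $i\in I$, write $h_ip_i^r=g_ip_i^{r_i}$ with $p_i\nmid g_i$. Then $r_i\ge r$ and $b_i:=\deg g_i\le b$. For $0\le l\le j$, define subspaces of $S_{rD+b+E}$ by
\[
U_l=p_0^{r-j}S_{t_j+b}+\sum_{i\in I}p_i^{r_i-l}S_{t_l+b_i}.
\]
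They increase with $l$, and $U_j$ contains the space in the statement.

Fix $k<l\le j$. If $\sigma$ is homogeneous of degree $l$ in $\xi$, let $\sigma(x,\partial)$ be the corresponding differential operator, with coefficients written on the left. For forms $g,p$ and $u\ge l$, the Leibniz rule gives
\begin{equation}\label{eq:leibniz}
\sigma(x,\partial)(gp^u)\equiv\frac{u!}{(u-l)!}\,\sigma(x,\nabla p)\,g\,p^{u-l}\pmod{p^{u-l+1}}.
\end{equation}
Given $i\in I$ and $f\in S_{t_l}$, take $\sigma$ from Lemma~\ref{lem:symbol} and apply $\sigma(x,\partial)$ to \eqref{eq:relation}. This operator raises degrees by $E$. The term with index $0$ becomes a multiple of $p_0^{r-l}$, so it lies in $U_{l-1}$. By \eqref{eq:leibniz}, the terms with index in $I\setminus\{i\}$ also lie in $U_{l-1}$. Applying \eqref{eq:leibniz} to the remaining term, we conclude that
\[
f\,g_i\,p_i^{r_i-l}\in U_{l-1}\qquad\text{for all }i\in I,\ f\in S_{t_l}.
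\]
Therefore $(a_i)\mapsto\sum_ia_ip_i^{r_i-l}$ induces a surjection
\begin{equation}\label{eq:surjection}
\bigoplus_{i\in I}\big(S/(p_i,g_i)\big)_{t_l+b_i}\longrightarrow U_l/U_{l-1}.
\end{equation}

Put $H_i(t)=\dim\big(S/(g_i)\big)_{t+b_i}=s(t+b_i)-s(t)$. The form $p_i$ is irreducible and does not divide $g_i$, so multiplication by $p_i$ is injective on $S/(g_i)$. Hence the $i$-th summand in \eqref{eq:surjection} has dimension $H_i(t_l)-H_i(t_{l-1})$. From the definition of $U_k$,
\[
\dim U_k\le s(t_j+b)+\sum_{i\in I}\big(s(t_k)+H_i(t_k)\big).
\]
Adding the increments for $k<l\le j$ gives
\[
\dim U_j\le s(t_j+b)+k\,s(t_k)+\sum_{i\in I}H_i(t_j).
\]
The result follows because $H_i(t_j)\le s(t_j+b)-s(t_j)$.
\end{proof}

For constant coefficients, the left side of \eqref{eq:surjection} is zero, so the spaces $U_l$ do not grow beyond $l=k$. We now combine the upper and lower bounds.

\begin{proposition}\label{prop:explicit}
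Under the hypotheses of Theorem~\ref{thm:powers}, let $T=\lceil(2k+3n)k^{1/n}\rceil$. For every integer $q>n$,
\[
r\le T-k-2n+q(q+2)+\frac{q}{q-n}\Big(\frac Tn+1+\alpha(k+n+1)\Big).
\]
\end{proposition}

\begin{proof}
We work in $S$ as above. Put
\[
j=T-k-2n,\qquad t=t_j=TD,\qquad A=\Big\lfloor\frac{r-j}{q}\Big\rfloor-q-\alpha .
\]
Then $j\ge k$ and $r\le j+q(q+2)+qA$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
(q-n)A\le \frac Tn+1+\alpha(k+n+1).
\end{equation}
We may assume $A\ge1$, so that $r-j>q^2+q\alpha$.

On a general line, the $p_i$ remain pairwise coprime and the non-zero $h_i$ remain non-zero. Since $r>q^2+q\alpha$, Lemma~\ref{lem:wronskian} shows that more than $q+1$ of the $h_i$ are non-zero. Choose $q+1$ of them and put $F_i=h_ip_i^{r-j}$. If the restrictions of these $F_i$ satisfy a nontrivial relation with coefficients of degree $c$, the same lemma gives
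\[
(r-j)D\le q(c+\alpha D)+q^2D,
\]
and so $c\ge AD$. Lemma~\ref{lem:lower} and Proposition~\ref{prop:upper} now yield
\begin{equation}\label{eq:compare}
q\Big(1-\frac{s(t-AD)}{s(t)}\Big)\le k\,\frac{s(t_k)}{s(t)}+(k+1)\Big(\frac{s(t+\alpha D)}{s(t)}-1\Big).
\end{equation}

We estimate the three ratios by \eqref{eq:ratio} and Bernoulli's inequality:
\begin{align*}
\frac{s(t-AD)}{s(t)}&\le\Big(1+\frac{nA}{T+n}\Big)^{-1},\\
k\,\frac{s(t_k)}{s(t)}&\le k\Big(\frac{2k+3n}{T}\Big)^n\le1,\\
\frac{s(t+\alpha D)}{s(t)}&\le\Big(1+\frac\alpha T\Big)^n\le1+\frac{\alpha n}{T-n}.
\end{align*}
The first estimate is trivial if $AD>t$. Substituting into \eqref{eq:compare} gives
\[
qA\le\theta\,(T+n+nA),\qquad\text{where }\ \theta=\frac1n+\frac{\alpha(k+1)}{T-n}.
\]
Since $n\ge2$ and $T-n\ge2(k+1)$, we have $\theta\le1$ and $\theta(T+n)\le T/n+1+\alpha(k+n+1)$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:powers}]
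Let $\kappa=\lceil k^{1/5}\rceil\ge2$, $\nu=\min\{n,\kappa\}$, and $\eta=k^{1/\nu}-1$. The forms are pairwise $\nu$-transversal, so Proposition~\ref{prop:explicit} applies with $\nu$ in place of $n$ and with $q=\nu\kappa$. With absolute implied constants,
\[
T=2k+2k\eta+O(k^{7/10}),\qquad q(q+2)=O(k^{4/5}),\qquad\frac q{q-\nu}\le1+\frac2\kappa\le2 .
\]
Moreover $\eta\ge k^{1/\nu}(1-2^{-1/\nu})\ge k^{1/\nu}/(2\nu)$, so $T/\nu\le4k\eta+O(k^{7/10})$. Hence
\[
r\le(1+\alpha)k+10k\eta+O(k^{4/5}).
\]
If $\nu=n$, this gives the stated bound. If $\nu=\kappa$, then $k\eta=O(k^{4/5}\log k)=O(k^{5/6})$, and the bound follows as well.
\end{proof}

\subsection{Deep networks}

Theorem~\ref{thm:powers} does not depend on $D$, so the same bound applies in every layer. The inductions below follow the pattern of \cite{KTB,FRWY,KMSSW}.

\begin{proof}[Proof of Theorem~\ref{thm:networks}]
The lower bounds were proved in Example~\ref{ex:sharp}. Let $\bw$ be an $n$-transversal network of width at most $w$.

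\emph{Regularity.} Suppose $r-1>(2+\varepsilon(w,n))w$; the shift by one is absorbed by enlarging $C$. Suppose also that $W_2,\dots,W_L$ have no zero column. Differentiating \eqref{eq:symmetry} gives the infinitesimal rescalings
\[
\dot W_\ell=\Gamma_\ell W_\ell-rW_\ell\Gamma_{\ell-1},
\]
where the $\Gamma_\ell$ are diagonal and $\Gamma_0=\Gamma_L=0$. Such a vector changes the neurons by $\dot Q_\ell=\Gamma_\ell Q_\ell$. The neurons are non-zero, so these vectors form a subspace of the kernel of the Jacobian of dimension $d_1+\dots+d_{L-1}$. We show by induction on $L$ that this subspace is the whole kernel. The case $L=1$ is clear.

Let $L>1$, let $\dot\bw$ lie in the kernel, and write $p_i=Q_{L-1,i}$. For each output coordinate $a$,
\[
\sum_i\big((\dot W_L)_{ai}\,p_i+r(W_L)_{ai}\,\dot p_i\big)\,p_i^{r-1}=0 .
\]
Theorem~\ref{thm:powers}, with $\alpha=1$ and $h_0=0$, shows that every coefficient in parentheses vanishes. Each column of $W_L$ has a non-zero entry, so $\dot p_i=\gamma_ip_i$ for scalars $\gamma_i$. It follows that $\dot W_L=-rW_L\operatorname{diag}(\gamma)$.

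Subtract the infinitesimal rescaling whose only non-zero matrix is $\Gamma_{L-1}=\operatorname{diag}(\gamma)$. We are left with $\dot W_L=0$ and $\dot Q_{L-1}=0$, and the inductive hypothesis applies to $(W_1,\dots,W_{L-1})$.

\emph{Identifiability.} Suppose $r>(1+\varepsilon(w,n))w$ and $W_2,\dots,W_L$ are injective. Let $\bw'$ be any weights in the fiber of $\bw$, with neurons $Q'_{\ell,i}$. We assume nothing else about $\bw'$. If $L=1$, then $\bw'=\bw$.

Let $L>1$. By Theorem~\ref{thm:powers}, the powers $Q_{L-1,i}^r$ are a basis of a space $X$ of dimension $d_{L-1}$. Since $W_L$ is injective, the output coordinates span $X$. They also lie in the span of the $d_{L-1}$ powers $(Q'_{L-1,i})^r$, which must therefore be a second basis of $X$.

By the last assertion of Theorem~\ref{thm:powers}, we have $Q'_{L-1}=P\Lambda Q_{L-1}$ for a permutation matrix $P$ and an invertible diagonal matrix $\Lambda$. Comparing outputs gives $W'_L=W_L\Lambda^{-r}P^T$. The networks $(W'_1,\dots,W'_{L-2},\Lambda^{-1}P^TW'_{L-1})$ and $(W_1,\dots,W_{L-1})$ have the same output, and induction on $L$ finishes the proof.
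\end{proof}

Since the theorem concerns individual networks, it also determines the expressiveness of constrained families of weights.

\begin{corollary}
Let $\bfd$ have width $w$, and let $r>(2+\varepsilon(w,n))w$. Let $\mathcal W$ be an irreducible variety of weights that is stable under the rescalings in \eqref{eq:symmetry}. If $\mathcal W$ contains one $n$-transversal network for which $W_2,\dots,W_L$ have no zero column, then
\[
\dim\overline{\Psi_{\bfd,r}(\mathcal W)}=\dim\mathcal W-(d_1+\dots+d_{L-1}).
\]
\end{corollary}

\begin{proof}
Regular networks with non-zero neurons form a Zariski open subset of $\mathcal W$. It is non-empty by Theorem~\ref{thm:networks}. On this subset, the kernel of the Jacobian consists of the infinitesimal rescalings, which are tangent to $\mathcal W$. The rank of the restricted Jacobian at a general point gives the formula.
\end{proof}

\section{General position setting}\label{s:general}

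At a singular point or a tangency, the symbol of an operator may fail to distinguish two forms. If only a few hypersurfaces pass through each point, we can separate those few exactly by a Wronskian, and handle the others by multiplying by their equations.

We use the generalized Wronskian criterion \cite{BD}: if polynomials $u_0,\dots,u_m$ are linearly independent over $\CC$, then $\det(\Delta_au_b)\ne0$ for some iterated partial derivatives $\Delta_0,\dots,\Delta_m$, where $\Delta_a$ has order at most $a$.

\begin{lemma}\label{lem:isolate}
Let $f_0,\dots,f_m\in S_D$, where $m,D\ge1$, and put $\delta=m(m+1)D$. Suppose $r\ge m$ and $f_0^r,\dots,f_m^r$ are linearly independent. Then there is a differential operator $P$ with polynomial coefficients, of order at most $2\delta$, such that
\[
P(f_0^r)=f_0^{r+\delta},\qquad P(f_1^r)=\dots=P(f_m^r)=0 .
\]
\end{lemma}

\begin{proof}
Choose a non-zero generalized Wronskian $\det(\Delta_af_b^r)$. Its $b$-th column is divisible by $f_b^{r-m}$, so it equals $g\prod_bf_b^{r-m}$ for a non-zero form $g$ of degree at most $\delta$.

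Replace $f_0^r$ in the determinant by an arbitrary polynomial, and divide the other columns by $f_b^{r-m}$. This defines an operator of order at most $m$ with polynomial coefficients. It kills $f_1^r,\dots,f_m^r$ and sends $f_0^r$ to $gf_0^{r-m}$.

Next use the identity
\[
\big(f_0\,\partial_a-u\,(\partial_af_0)\big)(gf_0^u)=(\partial_ag)\,f_0^{u+1}.
\]
Composing with $\deg g$ suitable operators of this form, we reach a non-zero scalar multiple of $f_0^{r-m+\deg g}$. Multiplying by a scalar and a power of $f_0$ gives $P$. Its order is at most $m+\delta\le2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
After restricting to a general $\PP^n$, we may assume that the forms lie in $S$ and that at most $m$ of them vanish at any point. After discarding and rescaling forms, we may assume
\begin{equation}\label{eq:fermat}
p_1^r+\dots+p_k^r=0 .
\end{equation}
Put $\delta=m(m+1)D$. The stated bound holds if $r\le2\delta$, so assume $r>2\delta$. By \eqref{eq:green}, any set of at most $m+1$ of the powers is independent. In particular $k\ge m+2$. Define
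\[
\rho=r+\delta,\qquad J=(p_1^\rho,\dots,p_k^\rho),\qquad e=(n+1)k(3\delta+1)D .
\]
We show that $J$ contains every form of degree $\rho D+e$.

Fix $i$. For a set $I\subseteq\{1,\dots,k\}$ of size $m+1$ containing $i$, Lemma~\ref{lem:isolate} gives an operator $P_I$ that sends $p_i^r$ to $p_i^\rho$ and kills $p_l^r$ for $l\in I\setminus\{i\}$. Put
\[
\chi_I=\prod_{l\notin I}p_l^{3\delta+1}.
\]
For $l\notin I$, the polynomial $\partial_aP_I(p_l^r)$ is divisible by $p_l^{r-2\delta-1}$, so its product with $\chi_I$ lies in $J$. Applying $\chi_I\partial_aP_I$ to \eqref{eq:fermat} therefore gives
\[
\chi_I\,\partial_a(p_i^\rho)\in J\qquad(0\le a\le n).
\]

The forms $\chi_I$ with $i\in I$ have no common zero. Indeed, at any point we may choose $I$ to contain all indices of the forms that vanish there. Macaulay's theorem, applied to $n+1$ general linear combinations of the $\chi_I$, shows that their ideal contains $S_e$. Thus $g\,\partial_a(p_i^\rho)\in J$ for all $g\in S_e$, and so
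\[
x_b\partial_a(g\,p_i^\rho)=(x_b\partial_ag)\,p_i^\rho+x_b\,g\,\partial_a(p_i^\rho)\in J .
\]

It follows that the non-zero space $J_{\rho D+e}=\sum_ip_i^\rho S_e$ is stable under all operators $x_b\partial_a$. Since $S_{\rho D+e}$ is an irreducible representation of $\mathfrak{gl}_{n+1}$, we obtain $J_{\rho D+e}=S_{\rho D+e}$. Hence $s(\rho D+e)\le k\,s(e)$, and \eqref{eq:ratio} gives
\[
\rho D\le(k^{1/n}-1)(e+n).
\]
Finally, $\delta\ge2$ implies $e+n\le4(n+1)k\delta D$. Therefore $r\le4(n+1)\delta\,k^{1+1/n}$.
\end{proof}

\section{Outlook}\label{s:outlook}

\subsubsection*{The optimal exponent for fixed $n$}
Theorem~\ref{thm:networks} determines both thresholds up to a constant factor for $n\ge\log w$, and asymptotically when $n/\log w\to\infty$. For fixed $n$, a factor $w^{1/n}$ remains between the bounds. We know no pairwise transversal family with a relation of superlinear exponent. The threshold may already be linear for smooth plane curves.

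\subsubsection*{Singular neurons of high degree}
The factor $D$ in Theorem~\ref{thm:general} comes from removing the form $g$ in Lemma~\ref{lem:isolate}. It prevents us from applying that theorem to deep layers, where $D$ is a power of $r$. Removing it would give a nearly linear bound in every layer under a hypothesis on common zeros alone.

\subsubsection*{Networks with few outputs}
The regularity statement holds for any number of outputs, but the identifiability statement needs injective weight matrices. For a single output, one would have to allow $k$ arbitrary forms in \eqref{eq:relation}, where Theorem~\ref{thm:powers} allows one. We do not know whether a subquadratic bound holds in that case.

\end{document}
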